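\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,mathrsfs,natbib}
\usepackage[left=2.8cm,right=2.8cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\real}{\mathbb{R}}
\newcommand{\E}{{\rm E}}
\newcommand{\dd}{{\rm d}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pscr}{\mathscr{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\begin{document}

\title[A sharp follow-up threshold]{A sharp follow-up threshold for local stability of least squares fitting in the linear hazard cure model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The mixture cure model with logistic incidence and Aalen's linear hazard can be fitted by alternately imputing the cure indicators and computing logistic and least squares estimates. Stoltenberg (2020), who proposed this, assumed that the estimating equations have an invertible Jacobian, and expected both this and convergence of the algorithm to be automatic. We find how much follow-up is needed for a local guarantee. Let the covariates be bounded and fixed in time, the hazards smooth and positive, the cure probabilities at most $\chi<1$, and the censoring independent of all other variables. Suppose that a fraction $c$ of the subjects is followed until cure status is known. Over all such models, of all dimensions, the spectral radius of the population algorithm, linearised at the truth, has supremum exactly $(1-c)(b+1/b)/2$, where $b=1+\sqrt\chi$. It is therefore below one in every model if and only if $c\ge\chi/(1+b^2)$, and for all $\chi$ at once if and only if $c\ge1/5$. For piecewise constant hazards on a sufficiently fine fixed grid, this condition gives an invertible Jacobian and local convergence to an asymptotically normal root. For every smaller $c$ there are piecewise constant models, all with positive definite Fisher information, in which the truth is linearly unstable, others in which the limiting equations have a second root, and others in which no sequence of roots is $\sqrt n$-consistent. In the original setting, $c=0$, any one bounded covariate with three or more values suffices to produce these failures.
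\end{abstract}

\maketitle

\section{Introduction}
In a mixture cure model a subject is susceptible to the event of interest with probability $\pi$, and otherwise never experiences it. The indicator $U$ of being susceptible is missing for censored subjects, so these models are usually fitted by an EM algorithm. \citet{sy2000} and \citet{peng2000} did this with a logistic model for $\pi$ and a Cox model for the hazard of the susceptibles; \citet{amico2018} survey the field. \citet{stoltenberg2020} replaced the Cox model by the linear hazard model of \citet{aalen1980,aalen1989}, which gives the survival function
\begin{equation}\label{eq:model}
1-\pi(X'\gamma)+\pi(X'\gamma)\exp\{-Z'B(t)\},\qquad \pi(v)=\frac{e^v}{1+e^v},\quad B(t)=\int_0^t\beta(s)\,\dd s .
\end{equation}
His algorithm imputes $U$, fits a logistic regression, and computes Aalen's unweighted least squares estimator. It needs neither smoothing nor constrained optimisation.

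The least squares step does not maximise a likelihood, and this matters. For a true EM algorithm in a regular parametric model, the derivative of the population update at the truth has its eigenvalues in $[0,1)$ \citep{dempster1977}. Algorithms that solve other estimating equations \citep{heyde1996,elashoff2004}, which have also been used for clustered cure data \citep{niu2013}, carry no such guarantee. Stoltenberg assumes that the Jacobian of his equations is invertible (his Assumption~5), and conjectures that this follows from his rank conditions on the covariates. He expects convergence of the algorithm to follow from standard results (his Appendix~B), and his Lemma~3.1 asserts that the limiting equations have only one root. \citet{hjort2023} suggest building on the estimator, while \citet{li2024} and \citet{sanyal2026} fit related additive hazard mixtures by constrained likelihood methods. We know of no work that decides when the least squares method is well behaved.

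In this paper we find the exact worst case for its local behaviour. Suppose that a fraction $c$ of the subjects is followed until $U$ is known, so that $c=0$ is Stoltenberg's setting, and that the cure probability is at most $\chi$. Let $\rho(R)$ be the spectral radius of the population algorithm, linearised at the truth. Over all models satisfying Assumptions~\ref{a1}--\ref{a3} below, with any number of covariates,
\begin{equation}\label{eq:main}
\sup\rho(R)=(1-c)\Lambda_\chi,\qquad \Lambda_\chi=\frac12\Big(b+\frac1b\Big)=1+\frac{\chi}{2b},\qquad b=1+\sqrt\chi ,
\end{equation}
and the supremum is not attained. Thus $\rho(R)<1$ in all these models precisely when
\begin{equation}\label{eq:threshold}
c\ge c_\chi=1-\frac1{\Lambda_\chi}=\frac{\chi}{1+(1+\sqrt\chi)^2}.
\end{equation}
For example, $c_{1/4}=1/13$. As $\chi\uparrow1$ we have $\Lambda_\chi\uparrow5/4$ and $c_\chi\uparrow1/5$. The bound involves neither the dimension nor the ratios between the hazards of different subjects, although it is these ratios that separate least squares from likelihood.

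Below the threshold the estimating equations themselves can fail, and not only the algorithm that solves them. When $c=0$ this happens with a single covariate. It follows that Stoltenberg's Assumption~5 cannot be derived from his other assumptions, and that his Lemma~3.1 is false as stated.

The paper is organised as follows. Section~\ref{sec:model} gives the assumptions and linearises the algorithm. Section~\ref{sec:upper} proves the upper bound in \eqref{eq:main}. Section~\ref{sec:lower} constructs the examples, and ends with the threshold theorem. Two proofs are deferred to the appendices.

\section{The model and the algorithm}\label{sec:model}
\subsection{Assumptions and estimating equations}
Let $\varphi^\circ=(\gamma^\circ,\beta^\circ)$ be the true parameter in \eqref{eq:model}, and write $\pi=\pi(X'\gamma^\circ)$ and $\alpha_t=Z'\beta^\circ(t)$. The event time $T^*$ has hazard $\alpha_t$ if $U=1$ and is infinite if $U=0$. The censoring time is $C$, and hazards are estimated on a finite interval $[0,\tau]$.

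\begin{assumption}\label{a1}
The vectors $X\in\real^p$ and $Z\in\real^q$ are bounded, do not depend on time, and have first entry one. They may share entries. The matrices $\E\,XX'$ and $\E\,ZZ'$ are positive definite.
\end{assumption}
\begin{assumption}\label{a2}
The function $\beta^\circ$ is twice continuously differentiable, and $z'\beta^\circ(t)>0$ for all $t\in[0,\tau]$ and all $z$ in the support of $Z$.
\end{assumption}
\begin{assumption}\label{a3}
The time $C$ is independent of $(X,Z,U,T^*)$. With probability $c\in[0,1)$ it is infinite, and then $U$ is observed. Otherwise it has an absolutely continuous law $H$ on $(0,\tau]$, with $\bar H(t)=H[t,\tau]>0$ for $t<\tau$.
\end{assumption}

In particular, cured and susceptible subjects are censored alike. For $0<\chi<1$, let $\Pscr(c,\chi)$ be the class of all models, with any $p$, $q$ and $H$, that satisfy these assumptions and have $1-\pi\le\chi$ almost surely. Since $X$ is bounded, every model belongs to such a class.

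Put $T=T^*\wedge C\wedge\tau$, $\delta=I\{T^*\le C\wedge\tau\}$, $N(t)=\delta I\{T\le t\}$ and $Y(t)=I\{T\ge t\}$. For $\varphi=(\gamma,\beta)$ let $w(t,\varphi)=\pi\{X'\gamma-Z'B(t)\}$. The imputed indicator $\widehat U(\varphi)$ equals $U$ if $\delta=1$ or $C=\infty$, and $w(C,\varphi)$ otherwise. Given $n$ independent subjects, the algorithm replaces $\varphi$ by the solution $\varphi^+$ of
\begin{equation}\label{eq:alg}
\sum_{i=1}^nX_i\{\widehat U_i(\varphi)-\pi(X_i'\gamma^+)\}=0,\qquad
\sum_{i=1}^nZ_i\{\dd N_i(t)-Y_i(t)\widehat U_i(\varphi)Z_i'\,\dd B^+(t)\}=0 .
\end{equation}

The large-sample theory of \citet{stoltenberg2020} goes through a locally constant version. Cut $[0,\tau]$ into $K$ equal intervals $W_1,\dots,W_K$, and let $\theta=(\gamma,\beta_1,\dots,\beta_K)$, where $\beta_j$ is the value of $\beta$ on $W_j$. The value $\theta^\star$ consists of $\gamma^\circ$ and the values of $\beta^\circ$ at the left endpoints, and $P^K_\star$ is the corresponding law. The algorithm now integrates the second equation of \eqref{eq:alg} over each $W_j$. Its fixed points are the zeros of the vector $\Psi_n^K(\theta)$ with blocks
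\[
\frac1n\sum_{i=1}^nX_i\{\widehat U_i(\theta)-\pi(X_i'\gamma)\},\qquad
\frac1n\sum_{i=1}^nZ_i\int_{W_j}\{\dd N_i(t)-Y_i(t)\widehat U_i(\theta)Z_i'\beta_j\,\dd t\},\quad j=1,\dots,K .
\]
Let $\Psi^K$ be the expectation of $\Psi_n^K$ under $P_\star^K$, so that $\Psi^K(\theta^\star)=0$. Let $\dot\Psi^K$ be the Jacobian of $-\Psi^K$ at $\theta^\star$, and $\Gamma^K$ the covariance matrix of $\sqrt n\,\Psi_n^K(\theta^\star)$.

\begin{lemma}\label{lem:regular}
For every $K$, both $\Gamma^K$ and the Fisher information of the locally constant model at $\theta^\star$ are positive definite.
\end{lemma}
\begin{proof} See Appendix~\ref{app:regular}. \end{proof}

The failures found below are therefore not caused by a singular Fisher information.

\subsection{The linearised algorithm}
Define
\[
y_t=\pi e^{-Z'B^\circ(t)},\qquad D_t=\frac1{1-\pi}+\frac1{y_t},\qquad G_t=\E(ZZ'y_t),\qquad V=\E(XX'/D_0).
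\]
We shall often use that
\begin{equation}\label{eq:D}
D_0=\frac1{\pi(1-\pi)},\qquad D_s=D_0+\int_0^s\frac{\alpha_t}{y_t}\,\dd t,\qquad \dot G_t=-\E(ZZ'\alpha_ty_t).
\end{equation}
Put $F(t)=\Pr(C\ge t)=c+(1-c)\bar H(t)$ and $\kappa_t=(1-c)\bar H(t)/F(t)$, and note that $\kappa_t\le1-c$. Conditioning on $C$ gives
\begin{equation}\label{eq:risk}
\E\{Y(t)\widehat U(\varphi)\mid X,Z\}=F(t)y_t+(1-c)\int_{[t,\tau]}(1-\pi+y_s)\{w(s,\varphi)-w(s,\varphi^\circ)\}\,\dd H(s).
\end{equation}

The population algorithm is \eqref{eq:alg} with sums replaced by expectations. We regard it as a map on $\mathscr E=\real^p\times L^2([0,\tau];\real^q)$. It fixes $\varphi^\circ$. After division by $F(t)$, the right side of \eqref{eq:risk} is a smooth function of $(\gamma,B)$ in the supremum norm, uniformly in $t<\tau$. Also, $G_t$ is uniformly positive definite. The map is therefore continuously differentiable near $\varphi^\circ$.

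At the truth, $(1-\pi+y_s)w(1-w)=1/D_s$. For a direction $(g,h)\in\mathscr E$, put
\begin{equation}\label{eq:a}
a_s=\frac1{D_s}\Big\{X'g-Z'\int_0^sh(v)\,\dd v\Big\},\qquad m_t=\frac1{\bar H(t)}\int_{[t,\tau]}a_s\,\dd H(s).
\end{equation}
The derivative of \eqref{eq:risk} in this direction is $F(t)\kappa_tm_t$. Hence the derivative $R$ of the population algorithm at $\varphi^\circ$ is given by $R(g,h)=(g^+,h^+)$, where
\begin{equation}\label{eq:R}
g^+=(1-c)V^{-1}\E(Xm_0),\qquad h^+(t)=-\kappa_tG_t^{-1}\E(Z\alpha_tm_t).
\end{equation}

The derivative $R^K$ of the locally constant population algorithm at $\theta^\star$ is found in the same way. All quantities are then computed under $P_\star^K$, and the second formula becomes
\begin{equation}\label{eq:RK}
h^+(t)=-\Big(\int_{W_j}F(v)G_v\,\dd v\Big)^{-1}\int_{W_j}F(v)\kappa_v\E(Z\alpha_vm_v)\,\dd v,\qquad t\in W_j .
\end{equation}
These formulas define $R^K$ on all of $\mathscr E$. The extension has the same nonzero eigenvalues as the matrix, because $h^+$ is always a step function.

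\begin{lemma}\label{lem:approx}
The operator $R$ is compact, and $\norm{R^K-R}\to0$ as $K\to\infty$. As matrices, $\dot\Psi^K=J^K(I-R^K)$ with $J^K$ positive definite.
\end{lemma}
\begin{proof}
The part of $R$ that takes $h$ to $h^+$ is an integral operator with kernel
\[
(t,v)\mapsto\kappa_tG_t^{-1}\,\E\Big\{ZZ'\alpha_t\frac1{\bar H(t)}\int_{[t\vee v,\tau]}\frac{\dd H(s)}{D_s}\Big\},
\]
which is bounded, and continuous for $t<\tau$. The other three parts are a matrix and two operators given by bounded continuous functions of one variable. So $R$ is Hilbert--Schmidt. The step functions in $\theta^\star$ converge uniformly to $\beta^\circ$. By \eqref{eq:RK}, the kernels of $R^K$ are thus uniformly bounded and converge to those of $R$ for $t<\tau$. Bounded convergence gives convergence in Hilbert--Schmidt norm. The last claim follows by differentiating $\Psi^K$; the matrix $J^K$ is block diagonal with blocks $V$ and $\int_{W_j}F(v)G_v\,\dd v$.
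\end{proof}

\section{Enough complete follow-up}\label{sec:upper}
The key step in the next proof is that a sum of squared fitted values telescopes as the risk set shrinks. The same identity lies behind the recursive residuals of \citet{brown1975} and the martingale transform of \citet{khmaladze1981}.

\begin{theorem}\label{thm:upper}
Every model in $\Pscr(c,\chi)$ has $\rho(R)<(1-c)\Lambda_\chi$.
\end{theorem}
\begin{proof}
Since $R$ is compact, it suffices to bound its nonzero eigenvalues. Let $R(g,h)=\lambda(g,h)$, with $\lambda\ne0$ and $(g,h)\neq0$ possibly complex, and let $\dagger$ denote conjugate transposition. With $a$ and $m$ as in \eqref{eq:a}, put $l_s=\E(Xa_s)$, $k_s=\E(Za_s)$ and
\begin{align*}
I_0&=\int\E(D_0|a_s|^2)\,\dd H(s),& I_1&=\int\E\{(D_s-D_0)|a_s|^2\}\,\dd H(s),\\
Q_0&=\int l_s^\dagger V^{-1}l_s\,\dd H(s),& Q_1&=\int k_s^\dagger(G_s^{-1}-G_0^{-1})k_s\,\dd H(s).
\end{align*}
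If $a$ vanished almost everywhere, so would $R(g,h)$. Hence $I_0$ and $I_1$ are positive.

The eigenvalue equation gives $\lambda D_sa_s=X'g^+-Z'\int_0^sh^+(t)\,\dd t$. Multiply by $a_s^\dagger$, take expectations, integrate with respect to $H$, and use Fubini's theorem. In terms of the fitted values $f_t=Z'G_t^{-1}\E(Zm_t)$, the result is
\begin{equation}\label{eq:energy}
\lambda(I_0+I_1)=(1-c)\,\E(Xm_0)^\dagger V^{-1}\E(Xm_0)+\int_0^\tau\kappa_t\bar H(t)\,\E(\alpha_tf_t^\dagger m_t)\,\dd t .
\end{equation}
By Jensen's inequality the first term is at most $(1-c)Q_0$. Jensen's inequality and \eqref{eq:D} also give
\[
\int_0^\tau\bar H(t)\,\E\Big(\frac{\alpha_t}{y_t}|m_t|^2\Big)\dd t\le\int\!\!\int_0^s\E\Big(\frac{\alpha_t}{y_t}|a_s|^2\Big)\dd t\,\dd H(s)=I_1 .
\]
Next, $\E(\alpha_ty_t|f_t|^2)$ is the quadratic form of the positive semidefinite matrix $-G_t^{-1}\dot G_tG_t^{-1}=\dd G_t^{-1}/\dd t$, evaluated at $\E(Zm_t)$. This vector is an average of the $k_s$, so
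\[
\int_0^\tau\bar H(t)\,\E(\alpha_ty_t|f_t|^2)\,\dd t\le\int\!\!\int_0^sk_s^\dagger\frac{\dd G_t^{-1}}{\dd t}k_s\,\dd t\,\dd H(s)=Q_1 .
\]
Applying the Cauchy--Schwarz inequality and $\kappa_t\le1-c$ in \eqref{eq:energy}, we obtain
\begin{equation}\label{eq:key}
|\lambda|(I_0+I_1)\le(1-c)\big(Q_0+\sqrt{I_1Q_1}\,\big).
\end{equation}

Bessel's inequality gives $l_s^\dagger V^{-1}l_s\le\E(D_0|a_s|^2)$ and $k_s^\dagger G_s^{-1}k_s\le\E(|a_s|^2/y_s)$. Moreover,
\[
1/y_s=(1-\pi)D_0+(D_s-D_0)\le\chi D_0+(D_s-D_0).
\]
Therefore $Q_0\le I_0$ and $Q_1<\chi I_0+I_1$. The second inequality is strict because either $\int k_s^\dagger G_0^{-1}k_s\,\dd H(s)>0$, or else $Q_1=0$. Finally, as $\chi=(b-1)^2$,
\[
Q_0+\sqrt{I_1Q_1}\le I_0+\frac b2I_1+\frac{Q_1}{2b}<\Big(1+\frac\chi{2b}\Big)I_0+\frac12\Big(b+\frac1b\Big)I_1=\Lambda_\chi(I_0+I_1).\qedhere
\]
\end{proof}

For some designs the factor $\Lambda_\chi$ is not needed. The next result applies when $X$ is an intercept alone, or consists of an intercept and stratum indicators that also appear in $Z$.

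\begin{prop}\label{prop:compatible}
If every entry of $(1-\pi)X$ is almost surely a linear function of $Z$, then $\rho(R)\le1-c$.
\end{prop}
\begin{proof}
Keep the notation of the last proof. The number $l_s^\dagger V^{-1}l_s$ is the maximum of $2\operatorname{Re}\E(a_s^\dagger x)-\E\{\pi(1-\pi)|x|^2\}$ over linear functions $x$ of $X$. Write $x=x_1+x_2$, with $x_1=(1-\pi)x$ and $x_2=\pi x$. Then $\pi(1-\pi)|x|^2=\pi|x_1|^2+(1-\pi)|x_2|^2$, and $x_1$ is linear in $Z$. Maximising over $x_1$ and $x_2$ separately gives
\[
l_s^\dagger V^{-1}l_s\le k_s^\dagger G_0^{-1}k_s+\E\{|a_s|^2/(1-\pi)\}.
\]
Hence $Q_0+Q_1\le I_0+I_1$. The claim follows from \eqref{eq:key}, since $Q_0+\sqrt{I_1Q_1}\le\{(Q_0+I_1)(Q_0+Q_1)\}^{1/2}$.
\end{proof}

\begin{corollary}\label{cor:positive}
Let $c\ge c_\chi$, and fix a model in $\Pscr(c,\chi)$. The population algorithm converges geometrically to $\varphi^\circ$ from all sufficiently close starting points. There is a $K_0$, depending on the model, such that for each fixed $K\ge K_0$ the matrix $\dot\Psi^K$ is invertible and $\theta^\star$ has a neighbourhood with the following property. With $P_\star^K$-probability tending to one, $\Psi_n^K$ has exactly one zero $\widehat\theta$ there, and the locally constant algorithm converges to it from every point of the neighbourhood. Moreover,
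\[
\sqrt n(\widehat\theta-\theta^\star)\to_d{\rm N}\big\{0,(\dot\Psi^K)^{-1}\Gamma^K((\dot\Psi^K)^{-1})'\big\}.
\]
\end{corollary}
\begin{proof}
Theorem~\ref{thm:upper} gives $\rho(R)<1$. By Lemma~\ref{lem:approx} and upper semicontinuity of the spectral radius, $\rho(R^K)<1$ for large $K$, and then $\dot\Psi^K$ is invertible. An operator with spectral radius below one is a strict contraction in some equivalent norm. Each population map is thus a strict contraction of a small closed ball about its fixed point.

For fixed $K$, the sample map and its derivative converge uniformly on this ball to their population versions, in probability. This follows from the uniform law of large numbers and, for the logistic step, the implicit function theorem. With probability tending to one the sample map is therefore a strict contraction of the ball into itself, and its fixed point is consistent. The summands of $\Psi_n^K$ have bounded derivatives of all orders on the ball, so normality follows from \citet[Theorem~5.41]{vaart1998}.
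\end{proof}

\section{Too little complete follow-up}\label{sec:lower}
\subsection{Crossing an eigenvalue}
Let $S$ be a compact operator on a real Banach space, and suppose that $\lambda>0$ is not an eigenvalue. The \emph{index} of $S$ at $\lambda$ is $(-1)^k$, where $k$ is the number of real eigenvalues larger than $\lambda$, counted with algebraic multiplicity. For a matrix it is the sign of $\det(\lambda I-S)$. We use two standard facts. The index is locally constant in operator norm, being the Leray--Schauder degree of $I-S/\lambda$ \citep[Section~8]{deimling1985}. And products $S_1S_2$ and $S_2S_1$ have the same nonzero eigenvalues, with the same multiplicities.

A \emph{path} is a family of models indexed by $u$ in a compact interval, with common $p,q,\tau,c$ and $H$. We require that the covariate laws live on a common bounded set and are weakly continuous in $u$, and that $(\gamma^\circ,\beta^\circ)$ is continuous in $u$ in the supremum norm. By bounded convergence of the kernels, $R$ is then norm continuous in $u$. A path \emph{crosses} $\lambda$ if the indices of $R$ at $\lambda$ are defined and different at its two ends.

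\begin{lemma}\label{lem:cross}
If a path crosses $\lambda$, then $\lambda$ is an eigenvalue of $R$ for some $u$. If a path crosses $1$, the following hold for every sufficiently large $K$.
\begin{enumerate}
\item[(i)] At one end of the path, both $R$ and $R^K$ have a real eigenvalue larger than one.
\item[(ii)] For every sufficiently small $\eps>0$ there is a $u$ for which $\Psi^K$ has a zero at distance $\eps$ from $\theta^\star$.
\item[(iii)] There is a $u$ for which $\dot\Psi^K$ is singular. For this $u$ and every $L<\infty$, the $P^K_\star$-probability that $\Psi_n^K$ has a zero within distance $L/\sqrt n$ of $\theta^\star$ tends to zero.
\end{enumerate}
The values of $u$ in {\rm(ii)} and {\rm(iii)} may depend on $K$.
\end{lemma}
\begin{proof}
The first claim holds because the index is locally constant. By Lemma~\ref{lem:approx}, for large $K$ the operators $R^K$ and $R$ have the same index at each end, and this index is the sign of $\det\dot\Psi^K$. The end with index $-1$ gives (i).

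For (ii) we use the degree argument of Krasnosel'ski\u\i's bifurcation theorem. Consider the maps $x\mapsto-\Psi^K(\theta^\star+x)$ on the ball $\norm x\le\eps$. For small $\eps$, their Brouwer degrees at the two ends are the signs of $\det\dot\Psi^K$, and so differ. By homotopy invariance, one of the maps along the path vanishes on the boundary.

For (iii), continuity gives a $u$ with $\det\dot\Psi^K=0$. Take $v\ne0$ with $v'\dot\Psi^K=0$. By Taylor's theorem and the law of large numbers,
\[
\sup_{\norm{\theta-\theta^\star}\le L/\sqrt n}\sqrt n\,\big|v'\Psi_n^K(\theta)-v'\Psi_n^K(\theta^\star)\big|\to_p0 .
\]
But $\sqrt n\,v'\Psi_n^K(\theta^\star)\to_d{\rm N}(0,v'\Gamma^Kv)$, and this law has no atom at zero by Lemma~\ref{lem:regular}.
\end{proof}

\subsection{The upper bound is sharp}
For near equality in the proof of Theorem~\ref{thm:upper} we need $f_t\approx b\,m_t/y_t$ wherever events are occurring. In other words, the least squares fit to $m_t/y_t$ must overshoot by the factor $b$ on the subjects who are currently failing. We let $d$ groups fail one after another, and arrange for the overshoot to travel along with the failures.

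Let $b=1+\sqrt\chi\in(1,2)$ and $\sigma=1-b^{-2}$. Define $\phi,\psi\in\real^d$ by
\[
\phi_k=\exp\{-(2-b)k/\sqrt d\},\qquad\psi_k=\exp(bk/\sqrt d),
\]
and put
\[
L_j=\real\phi+\{v\in\real^d:\ \psi'v=0,\ v_k=0\text{ for }k>j\},\qquad j=1,\dots,d .
\]
These spaces increase with $j$, and $\dim L_j=j$. For $r\in[\sigma,1]$ let
\[
\Omega_j(r)={\rm diag}(1,\dots,1,1/r,1/\sigma,\dots,1/\sigma),
\]
with $1/r$ in position $j$. Define $\Sigma_j(r)x$ to be the unique $f\in L_j$ for which $\Omega_j(r)f-x$ is orthogonal to $L_j$. The matrix $\Sigma_j(r)$ is symmetric. Let $A$ be the $d\times d$ matrix whose $j$th column is $\int_\sigma^1\Sigma_j(r)e_j\,\dd r/r$. Here $e_j$ is the $j$th unit vector, and we write $\one=\sum_je_j$.

\begin{lemma}\label{lem:wave}
As $d\to\infty$, $\norm{A'\one-b^{-1}\one}=o(\sqrt d)$.
\end{lemma}
\begin{proof} See Appendix~\ref{app:wave}. \end{proof}

An approximate eigenvector of a nonsymmetric matrix need not come with a nearby eigenvalue. It does after a perturbation of rank one, as is familiar from the theory of pseudospectra \citep{trefethen2005}. In the next proof one extra group of subjects supplies such a perturbation.

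\begin{theorem}\label{thm:sharp}
Let $0\le c<1$, $0<\chi<1$ and $1<\lambda<\Lambda_\chi$. There is a path in $\Pscr(c,\chi)$ that crosses $(1-c)\lambda$, along which $X=Z$ takes finitely many values.
\end{theorem}
\begin{proof}
\emph{Step 1: a family of matrices.} For $\nu>0$ write $d_0=\nu+\sigma$ and $d_1=\nu+1$. Begin with $\nu=\sigma(1-\chi)/\chi$. Then $b^2d_0=1+2/\sqrt\chi$ and $b^2d_1=2+2/\sqrt\chi$, from which $d_0+1/b=\Lambda_\chi d_1$. Since $\lambda<\Lambda_\chi$ and $\lambda d_1>1>1/b$, the number $k=d_0+1/b-\lambda d_1$ lies in $(0,d_0)$. Put
\[
v=(d_0I+A'-\lambda d_1I)\one .
\]
By Lemma~\ref{lem:wave}, $\norm{v-k\one}=o(\sqrt d)$. We can therefore fix $d$ so that $\vartheta_0=\norm v^2/(d_0v'\one)$ lies in $(0,1)$. Now increase $\nu$ slightly, updating $d_0,d_1,v$ and $\vartheta_0$, so that $\vartheta_0$ stays in $(0,1)$ and $\lambda d_1-d_0$ is not an eigenvalue of $A$. This is possible because $A$ does not depend on $\nu$, while $\lambda d_1-d_0$ is strictly increasing in $\nu$.

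Let $n_0=v/\norm v$ and
\[
\mathsf T(\vartheta)=\{d_0(I-\vartheta n_0n_0')+A\}/d_1 .
\]
The function $\det\{\lambda I-\mathsf T(\vartheta)\}$ is affine in $\vartheta$, because the perturbation has rank one. It is nonzero at $\vartheta=0$. It vanishes at $\vartheta_0$, because $\mathsf T(\vartheta_0)'\one=\lambda\one$. Hence there are $0<u_0<u_1$ such that it has opposite signs at $u_0/(1+u_0)$ and $u_1/(1+u_1)$.

\emph{Step 2: a population.} Let $n_j$ be a unit vector in $L_{j+1}$ orthogonal to $L_j$, for $j=1,\dots,d-1$. Thus $n_j,\dots,n_{d-1}$ span the orthogonal complement of $L_j$. For $u\in[u_0,u_1]$ and large $M$, form the following $2d$ groups.
\[
\begin{array}{l|c|c|c}
\text{group}&\text{vector}&\text{cured mass}&\text{susceptible mass at times }0\text{ and }\tau\\\hline
\text{main }j,\ 1\le j\le d&e_j&1/\nu&1/\sigma,\quad1\\
\text{anchor }j,\ 1\le j<d&n_j&1/M&M,\quad1/M\\
\text{extra}&n_0&u/\nu&u/\sigma,\quad u/(\sigma M)
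\end{array}
\]
The masses are to be divided by their total, a factor that cancels from \eqref{eq:T} below and is omitted. The cure probabilities are $\sigma/(\sigma+\nu)$ and $1/(1+M^2)$, both at most $\chi$.

Cut $[0,\tau]$ into $2d$ consecutive intervals, and assign them to the groups in the order
\[
\text{extra, main }1,\ \text{anchor }1,\ \text{main }2,\ \dots,\ \text{anchor }d-1,\ \text{main }d .
\]
Each group has a smooth nonnegative hazard that is supported in its own interval and has the integral required by the table. The vector $X=Z\in\real^{3d}$ consists of an intercept, $2d-1$ group indicators, and the vector of the group multiplied by an independent symmetric random sign. The first $2d$ entries allow any cure probabilities and hazards that depend only on the group, so this is a model of the form \eqref{eq:model}. Only the covariate law depends on $u$.

\emph{Step 3: the linearisation.} For the moment let $H$ be the point mass at $\tau$, and define $R$ by \eqref{eq:a}--\eqref{eq:R}. Then $\kappa_t=1-c$ and $m_t=a_\tau$, so $R$ factors through $(g,h)\mapsto g-\int_0^\tau h$. Its nonzero eigenvalues are those of $1-c$ times the matrix
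\begin{equation}\label{eq:T}
V^{-1}\E(ZZ'/D_\tau)+\int_0^\tau G_t^{-1}\E(ZZ'\alpha_t/D_\tau)\,\dd t .
\end{equation}
The random sign makes every matrix here block diagonal, with blocks of sizes $2d$ and $d$. In the basis of group indicators the first block of \eqref{eq:T} is diagonal, and by \eqref{eq:D} it is the identity. As $\lambda>1$, it does not affect the index at $(1-c)\lambda$.

Consider the second blocks as $M\to\infty$. A group with vector $x$, cured mass $\mu$ and susceptible mass $\mu_t$ contributes $xx'/(1/\mu+1/\mu_t)$ to $\E(ZZ'/D_t)$ and $\mu_txx'$ to $G_t$. Hence
\[
V\to(I+un_0n_0')/d_0,\qquad\E(ZZ'/D_\tau)\to I/d_1,\qquad G_t\ge I .
\]
The intervals of the anchors and of the extra group contribute $O(M^{-1}\log M)$ to the integral in \eqref{eq:T}. On the interval of main group $j$, let $1/r$ be the susceptible mass of that group. Then its hazard satisfies $\alpha_t\,\dd t=\dd r/r$, and
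\[
G_t=\Omega_j(r)+M\sum_{l=j}^{d-1}n_ln_l'+O(1/M).
\]
It follows that $G_t^{-1}\to\Sigma_j(r)$. Indeed, $f=G_t^{-1}x$ is bounded and $M\sum_{l\ge j}(n_l'f)^2\le f'x$. So every limit point $f$ lies in $L_j$, and has $\Omega_j(r)f-x$ orthogonal to $L_j$. By bounded convergence the integral tends to $A/d_1$. The second block of \eqref{eq:T} therefore tends to $\mathsf T\{u/(1+u)\}$. By Step~1 we can fix $M$ so that the indices of $R$ at $(1-c)\lambda$ are defined and different for $u=u_0$ and $u=u_1$.

\emph{Step 4: meeting the assumptions.} Add $\eps>0$ to every hazard, and replace $H$ by the uniform law on $[\tau-\eps,\tau]$. The models now form a path in $\Pscr(c,\chi)$. As $\eps\to0$, the kernels of $R$ converge boundedly and almost everywhere to those of Step~3. For small $\eps$ the two indices are therefore unchanged.
\end{proof}

\subsection{One covariate and no complete follow-up}
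When $c=0$, Theorem~\ref{thm:sharp} does not provide a path that crosses $1$. In this case there are much simpler examples.

\begin{theorem}\label{thm:one}
Let $c=0$, let $H$ be any law as in Assumption~\ref{a3}, and let $\gamma_0\in\real$. Let $X=Z=(1,z)'$, where $z$ is bounded and its support has at least three points. There are a polynomial $\xi$ of degree at most two and a number $u_1>0$ such that, for all small $\eps>0$, the models
\begin{equation}\label{eq:family}
\pi=\pi(\gamma_0+\eps uz),\qquad\alpha_t=\sqrt\eps+\eps\dot\xi(t)z,\qquad0\le u\le u_1,
\end{equation}
form a path that crosses $1$. In each of these models the semiparametric efficient information for $\gamma$ is positive definite. If $H$ is uniform on $(0,1]$ and $\pi(\gamma_0)>5/8$, one may take $\xi(t)=t$ and $u_1=2/5$, so that the hazards are constant in time.
\end{theorem}
\begin{proof}
Fix $u$ and a nonzero polynomial $\xi$ with $\xi(0)=0$, and write $\pi_0=\pi(\gamma_0)$. We compute the index of $R$ at $1$ for small $\eps$.

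\emph{Step 1: two identities.} Let $\mathscr C$ be the space of continuous functions $a_s(z)$ on the product of $[0,\tau]$ and the support of $z$, with the supremum norm. The operator $R$ is the product of the compact map $(g,h)\mapsto a\in\mathscr C$ and the bounded map $a\mapsto(g^+,h^+)$. The product $S$ in the opposite order has the same index, and
\[
D_s(Sa)_s=Z'V^{-1}\E(Zm_0)+\int_0^s\Pi_t(\alpha_tm_t/y_t)\,\dd t,\qquad\Pi_tf=Z'G_t^{-1}\E(Zy_tf).
\]
Here $\Pi_t$ is the least squares projection on affine functions of $z$, with weight $y_t$. Put $\langle a,\tilde a\rangle=\int\E(D_sa_s\tilde a_s)\,\dd H(s)$, and let $\mathscr N$ be the plane of functions $Z'v/D_0$, $v\in\real^2$. For $e=Z'v/D_0$ we have $\E(Ze)=Vv$. Together with \eqref{eq:D} and Fubini's theorem, this gives
\begin{align}
D_s(e-Se)_s&=\int_0^s(I-\Pi_t)(\alpha_te/y_t)\,\dd t,\label{eq:right}\\
\langle e,a-Sa\rangle&=\int_0^\tau\bar H(t)\,\E\{\alpha_tm_t\,(I-\Pi_t)(e/y_t)\}\,\dd t,\qquad a\in\mathscr C .\label{eq:left}
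\end{align}

\emph{Step 2: expansion.} Use the basis $e^{(1)}=z/(\eps D_0)$, $e^{(2)}=2/(\eps^2D_0)$ of $\mathscr N$. We have
\[
\frac1{D_0y_t}=\{1-\pi(\gamma_0+ux)\}\exp\{\sqrt\eps\,t+\xi(t)x\}\Big|_{x=\eps z},
\]
and $\alpha_te/y_t$ is the time derivative of $e/y_t$. Expand in $x$, and recall that $I-\Pi_t$ annihilates affine functions. Uniformly in $t$ and $z$, as $\eps\to0$,
\[
(I-\Pi_t)(e^{(i)}/y_t)\to(1-\pi_0)\omega_i(t)\zeta,\qquad(I-\Pi_t)(\alpha_te^{(i)}/y_t)\to(1-\pi_0)\dot\omega_i(t)\zeta .
\]
Here $\omega_1=\xi-\pi_0u$ and $\omega_2=\omega_1^2-\pi_0(1-\pi_0)u^2$, and $\zeta$ is the residual of $z^2$ after unweighted linear regression on $z$. Three support points ensure that $\E\,\zeta^2>0$. Since $\alpha_t=O(\sqrt\eps)$, equations \eqref{eq:right} and \eqref{eq:left} give
\begin{equation}\label{eq:orders}
\norm{(I-S)e^{(j)}}=O(1),\qquad|\langle e^{(i)},(I-S)a\rangle|\le O(\sqrt\eps)\norm a,
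\end{equation}
and
\begin{equation}\label{eq:limit}
\langle e^{(i)},(I-S)e^{(j)}\rangle\to\pi_0(1-\pi_0)^2\,\E\,\zeta^2\int_0^\tau\bar H\,\omega_i\,\dot\omega_j\,\dd t .
\end{equation}

\emph{Step 3: the index.} Let $\mathsf P$ be the projection on $\mathscr N$ that is orthogonal for $\langle\cdot,\cdot\rangle$. Both $S$ and $\mathsf P$ converge in norm to the map $a\mapsto Z'(\E\,ZZ')^{-1}\E(Zm_0)$. Write $I-S$ in blocks $\mathsf M_{ij}$ relative to $\mathscr N\oplus\ker\mathsf P$. Then $\mathsf M_{22}=I+o(1)$. The operators
\[
\begin{pmatrix}\mathsf M_{11}-(1-x^2)\mathsf M_{12}\mathsf M_{22}^{-1}\mathsf M_{21}&x\mathsf M_{12}\\x\mathsf M_{21}&\mathsf M_{22}\end{pmatrix},\qquad0\le x\le1,
\]
all have the Schur complement $\mathsf M=\mathsf M_{11}-\mathsf M_{12}\mathsf M_{22}^{-1}\mathsf M_{21}$. If $\mathsf M$ is invertible then so are they, and comparing $x=1$ with $x=0$ shows that the index of $S$ at $1$ is the sign of $\det\mathsf M$. This is also the sign of the determinant of the matrix $\langle e^{(i)},\mathsf Me^{(j)}\rangle$, which by \eqref{eq:orders} has the limit in \eqref{eq:limit}.

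Put $\mu_k=\int_0^\tau\bar H\xi^k\dot\xi\,\dd t=\int\xi^{k+1}\,\dd H/(k+1)$. Since $\omega_2=\xi^2-\pi_0u^2-2\pi_0u\,\omega_1$, the determinant of the matrix $\int\bar H\omega_i\dot\omega_j\,\dd t$ is $2\Delta(u)$, where
\begin{align*}
\Delta(u)&=\det\begin{pmatrix}\mu_1-\pi_0u\mu_0&\mu_2-\pi_0u\mu_1\\\mu_2-\pi_0u^2\mu_0&\mu_3-\pi_0u^2\mu_1\end{pmatrix}\\
&=\mu_1\mu_3-\mu_2^2-\pi_0u(\mu_0\mu_3-\mu_1\mu_2)+\pi_0u^2(\mu_0\mu_2-\mu_1^2).
\end{align*}
Thus, if $\Delta(u)\ne0$, the index is the sign of $\Delta(u)$ for all small $\eps$.

The Cauchy--Schwarz inequality gives $9\mu_2^2\le8\mu_1\mu_3$, so $\Delta(0)>0$. Take $\xi(t)=t^2-t\int s^2\,\dd H/\int s\,\dd H$. Then $\mu_0=0$ and $\mu_1>0$, so $\Delta(u_1)<0$ for large $u_1$, and the path crosses $1$. For uniform $H$ and $\xi(t)=t$ we find $720\Delta(u)=1-8\pi_0u+10\pi_0u^2$. This is negative at $u=2/5$ when $\pi_0>5/8$.

\emph{Step 4: the information.} Let $\eta_t=X'g-Z'\int_0^th$, and write $w_t=w(t,\varphi^\circ)$. The observed hazard is $w_t\alpha_t$, so the score in direction $(g,h)$ has variance
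\[
\int_0^\tau\bar H(t)\,\E\Big[\frac{y_t}{\alpha_t}\{Z'h(t)+\alpha_t(1-w_t)\eta_t\}^2\Big]\dd t .
\]
Integration is a Hilbert--Schmidt operator on $L^2(\bar H\,\dd t)$, because $\bar H$ decreases. On $\real^2\times L^2(\bar H\,\dd t;\real^2)$, the expression in braces is thus a compact perturbation of $(g,h)\mapsto Z'h$, a map with closed range and finite-dimensional kernel. It is therefore bounded below if it is injective, and that implies the claim.

If the expression vanishes, then $\dot\eta_t=\alpha_t(1-w_t)\eta_t=(\dot D_t/D_t)\eta_t$. Hence
\[
\eta_t-\eta_0=\eta_0(1-\pi)\{e^{\sqrt\eps t+\eps\xi(t)z}-1\}.
\]
The left side is affine in $z$, so its second divided difference over three support points $z_1,z_2,z_3$ is zero. The constant function and the three functions $e^{\sqrt\eps t+\eps\xi(t)z_i}$ are linearly independent, being exponentials of distinct polynomials that vanish at zero. Thus $\eta_0$ vanishes at all three points. This gives $g=0$, and then $h=0$.
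\end{proof}

\begin{remark}
The models \eqref{eq:family} satisfy Assumptions~1--4 of \citet{stoltenberg2020}, who explicitly allows $X=Z$. By Lemma~\ref{lem:cross} they include counterexamples to his Assumption~5 and to his Lemma~3.1. Nothing changes if the two covariates are required to be linearly independent. Replace $z$ in $X$ by an independent copy of $z$ with a small probability. The two covariates then still have the same law, and the indices at the ends of the path are unchanged.
\end{remark}

\subsection{The threshold}
\begin{theorem}\label{thm:threshold}
Let $0\le c<1$ and $0<\chi<1$. The supremum of $\rho(R)$ over $\Pscr(c,\chi)$ is $(1-c)\Lambda_\chi$, and it is not attained. The following are equivalent:
\begin{enumerate}
\item[(a)] $c\ge\chi/\{1+(1+\sqrt\chi)^2\}$;
\item[(b)] $\rho(R)<1$ in every model of $\Pscr(c,\chi)$;
\item[(c)] $I-R$ is invertible in every model of $\Pscr(c,\chi)$.
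\end{enumerate}
If {\rm(a)} fails, there is a path in $\Pscr(c,\chi)$ with $X=Z$ to which parts {\rm(i)--(iii)} of Lemma~\ref{lem:cross} apply. Statements {\rm(b)} and {\rm(c)} hold for all $\chi$ if and only if $c\ge1/5$.
\end{theorem}
\begin{proof}
The first claim combines Theorems~\ref{thm:upper} and~\ref{thm:sharp} with Lemma~\ref{lem:cross}. It shows that (a) implies (b), and clearly (b) implies (c). Suppose that $c<c_\chi$. If $c>0$, apply Theorem~\ref{thm:sharp} with $\lambda=1/(1-c)$. If $c=0$, apply Theorem~\ref{thm:one} with $1-\pi(\gamma_0)<\chi$ and small $\eps$. In both cases we get a path in $\Pscr(c,\chi)$ that crosses $1$, so Lemma~\ref{lem:cross} applies and (c) fails. Finally, $c_\chi=(b-1)^2/(b^2+1)$ increases to $1/5$ as $\chi\uparrow1$.
\end{proof}

\section{Concluding remarks}
Theorem~\ref{thm:threshold} concerns one method of estimation. By Lemma~\ref{lem:regular} and standard likelihood theory, the likelihood equations of the locally constant model have a $\sqrt n$-consistent root in all our examples. On the other hand, a better solver cannot repair the least squares method. Damping the update leaves a real eigenvalue above one, and parts (ii) and (iii) of Lemma~\ref{lem:cross} are properties of the equations.

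The threshold describes a worst case. The models of Theorem~\ref{thm:sharp} have many covariates and very unequal groups, and those of Theorem~\ref{thm:one} have small hazards and small effects. We have not determined the threshold for a fixed number of covariates, or for censoring that depends on the covariates. Our guarantees are local, and those for the sample algorithm hold for fixed $K$. Whether \eqref{eq:threshold} also excludes roots far from the truth remains open.

\appendix
\section{Proof of Lemma~\ref{lem:regular}}\label{app:regular}
All quantities are computed under $P_\star^K$. The score and the estimating function of one subject both have mean zero, so it suffices to show that no nontrivial linear combination vanishes almost surely. Let the coefficients be $(g,h)$, with $h$ a step function. In both cases the combination is
\[
-\delta\,\dot\eta(T)/\alpha_T+\widehat U(\theta^\star)\,\eta(T)-\pi\,\eta(0).
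\]
Here $\eta(t)=X'g-\int_0^tZ'h(v)\,\dd v$ for the score, and $\eta(t)=X'g-\int_0^t\alpha_vZ'h(v)\,\dd v$ for the estimating function. In either case $\eta$ is affine on each $W_j$.

Suppose that the combination vanishes almost surely, and fix a covariate value outside a null set. The censored observations give $\eta(s)=\pi\eta(0)/w(s,\theta^\star)$ for $H$-almost every $s$, and hence for infinitely many $s$ in some $W_j$. On that interval $1/w(s,\theta^\star)$ is strictly convex, so $\eta(0)=0$. Observed events have positive density on $[0,\tau)$, and they now give $\dot\eta=\alpha\eta$ almost everywhere. Thus $\eta$ is identically zero. By Assumption~\ref{a1}, $g=0$ and $h=0$. \qed

\section{Proof of Lemma~\ref{lem:wave}}\label{app:wave}
Fix $j$ and $r\in[\sigma,1]$. Rescale $\phi$ and $\psi$ so that $\phi_j=\psi_j=1$; this does not change $L_j$. Let $1/r_k$ be the $k$th diagonal entry of $\Omega_j(r)$, and put $f=\Sigma_j(r)\one$. Write $f=x_0\phi+v$, where $\psi'v=0$ and $v_k=0$ for $k>j$. Since $\Omega_j(r)f-\one$ is orthogonal to all such vectors $v$, there is a number $x=x_j(r)$ with
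\[
f_k/r_k=1+x\psi_k,\qquad k\le j .
\]
In particular $f_j/r=1+x$. By the symmetry of $\Sigma_j(r)$,
\begin{equation}\label{eq:entry}
(A'\one)_j=\int_\sigma^1\{1+x_j(r)\}\,\dd r .
\end{equation}

Define
\[
s_1=\sum_{k\le j}r_k\psi_k,\quad s_2=\sum_{k\le j}r_k\psi_k^2,\quad s_3=\sum_{k\le j}\phi_k\psi_k,\quad s_4=\sum_{k>j}\phi_k,\quad s_5=\sum_{k>j}\phi_k^2 .
\]
The condition $\psi'v=0$ reads $s_1+xs_2=x_0s_3$. Orthogonality of $\Omega_j(r)f-\one$ to $\phi$ reads $xs_3+x_0s_5/\sigma=s_4$. Eliminating $x_0$ gives
\begin{equation}\label{eq:x}
x=\frac{\sigma s_3s_4-s_1s_5}{\sigma s_3^2+s_2s_5}.
\end{equation}
Apart from the factor $r$ in one term, the five sums are geometric. Up to positive constants depending only on $b$, the first three are of order $j\wedge\sqrt d$ and the last two of order $(d-j)\wedge\sqrt d$. Now $x=0$ for $j=d$, and $-s_1/s_2\le x\le s_3s_4/(s_2s_5)$ for $j<d$. Hence $x_j(r)$ is bounded uniformly in $d$, $j$ and $r$.

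Uniformly for $d^{3/4}\le j\le d-d^{3/4}$ and $r\in[\sigma,1]$,
\[
\frac{(s_1,s_2,s_3,s_4,s_5)}{\sqrt d}\to\Big(\frac1b,\ \frac1{2b},\ \frac1{2(b-1)},\ \frac1{2-b},\ \frac1{2(2-b)}\Big).
\]
Recall that $\sigma=(b^2-1)/b^2$. After division by $d$, the numerator and the denominator of \eqref{eq:x} tend to
\[
\frac1{2b^2(2-b)}\qquad\text{and}\qquad\frac1{2b^2(b-1)(2-b)} .
\]
Thus $x_j(r)\to b-1$. By \eqref{eq:entry}, the entries of $A'\one$ are uniformly bounded, and all but $O(d^{3/4})$ of them converge uniformly to $(1-\sigma)b=1/b$. \qed

\end{document}
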